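# On the Storage Capacity of Deep Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labellings of a data set can a deep network reach from a standard random initialization? We answer this for tanh networks of width $k$ and depth $n$, with $\log k\ll n\le k^{o(1)}$, in the regime where each layer stretches trajectories by a factor $\sqrt\chi>1$. Training may move the weights anywhere in a ball of inverse polynomial radius. We have three findings.

1. *Storage capacity has a sharp threshold.* Below it, almost every labelling of a random sample is fitted without a single error. Above it, only an exponentially small fraction is.
2. *A weight is worth its remaining depth.* A trainable weight with $d$ layers above it stores $(1+o(1))\,d\log_2\sqrt\chi$ labels. The whole network stores $(\frac14+o(1))k^2n^2\log_2\chi$.
3. *Trajectory growth survives every choice of weights in the ball.* The mean field growth rate holds for all these networks at once, although their hidden representations can be nearly orthogonal to the initial ones.

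## 1 Introduction

Deep networks can fit arbitrary labels, and counting the labellings a model can produce is one of the oldest ways to measure its expressive power. For the perceptron the count is known exactly, and it gives a threshold of two labels per weight (Cover, 1965; Gardner, 1988).

For deep networks there are two kinds of results. Bit extraction gives ReLU networks whose VC dimension is of order weights times depth, which is optimal up to a logarithm (Bartlett et al., 2019). It also gives networks that memorize many more points than they have weights (Vardi et al., 2022; Yang and Yang, 2026). These weights are designed by hand. Near a random initialization, linearization shows that nearly one label per weight can be fitted, up to logarithms (Montanari and Zhong, 2022; Bombari et al., 2022). A linearized model cannot pass Cover's threshold, whatever its depth.

Raghu et al. (2017) asked whether typical networks have the complexity of the designed ones. They showed that random networks stretch input trajectories exponentially in depth. They also swept the weights of one layer and counted the resulting *dichotomies* of a data set. In their experiments the count grew exponentially, and it depended only on the number of layers above the swept one.

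Three questions remain. First, what is the law behind these counts? Second, does it persist when whole layers are trained, so that there are far more examples than neurons? Finally, weights chosen to fit data are no longer random. Does the theory of trajectory growth apply to them at all?

**Our contributions: Counting Dichotomies with Trajectories.** We answer these questions for networks near their initialization.

1. *A sharp capacity.* We determine the threshold for exact interpolation of random labels, and the exponential order of the number of dichotomies on both sides of it (Theorem 1).
2. *The role of remaining depth.* The threshold is the sum of the remaining depths of the trainable weights, times the logarithm of the trajectory growth rate. It applies to one trainable layer and to all layers together.
3. *Mean field theory without random weights.* One event of high probability makes every network near the initialization obey the mean field predictions on almost all inputs (Theorem 2). Both halves of Theorem 1 rest on this.

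The constant $\chi$ and the correlation map come from the mean field theory of Poole et al. (2016) and Schoenholz et al. (2017), which concerns random weights. Uniform results near initialization, such as those of Allen-Zhu et al. (2019), use the fact that hidden representations barely move. That fails here. The growth regime matters: standard random ReLU networks have few linear regions along a line (Hanin and Rolnick, 2019), while randomly perturbed tent maps can have exponentially many (Özkan and Hirsch, 2026). The idea that a chaotic map can store data in the digits of a parameter is familiar from explicit examples (Piantadosi, 2018).

## 2 Dichotomies and Trajectories

Let $\phi=\tanh$ and fix $\sigma>1$. Let $q$ be the positive solution of $q=\sigma^2\mathbb E\phi(\sqrt q\xi)^2$, where $\xi\sim\mathcal N(0,1)$, and put
$$\chi=\sigma^2\,\mathbb E\phi'(\sqrt q\xi)^2>1 .$$
A network with $k\times k$ weight matrices $\theta=(\theta_1,\dots,\theta_n)$ computes
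$$h_0=x,\qquad z_j=\phi(h_j),\qquad h_{j+1}=\theta_{j+1}z_j,\qquad F_\theta(x)=a\cdot z_n .$$
The readout $a$ is any fixed unit vector with $\|a\|_\infty\le k^{-1/2}\log k$. Inputs have law $\mathcal N(0,qI_k)$. The initialization $W=(W_1,\dots,W_n)$ has independent $\mathcal N(0,\sigma^2/k)$ entries. Throughout, $k\to\infty$, $n/\log k\to\infty$ and $n=k^{o(1)}$.

**Definition:** Fix a constant $A\ge A_0$, where $A_0$ depends only on $\sigma$ and is chosen in the Appendix. The *ball* $\mathcal U$ consists of all $\theta$ with $\|\theta_j-W_j\|\le k^{-A}$ in operator norm for every $j$. For a set $\mathcal L$ of *trainable* layers, $\mathcal U_{\mathcal L}$ consists of the $\theta\in\mathcal U$ with $\theta_j=W_j$ for $j\notin\mathcal L$.

### 2.1 Dichotomies and Remaining Depth

**Definition:** A network *fits* labels $\omega\in\{\pm1\}^s$ on inputs $x_1,\dots,x_s$ if $\omega_tF_\theta(x_t)>0$ for all $t$. The *number of dichotomies* $\mathcal D$ is the number of $\omega$ fitted by some $\theta\in\mathcal U_{\mathcal L}$.

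Let $d$ be the average of the remaining depths $n-\ell$ over $\ell\in\mathcal L$. We assume that $d/\log k\to\infty$ and that the largest of these depths is $O(d)$. This covers all layers together, and any single layer with $n-\ell\gg\log k$. Set
$$s^*=k^2\log_2\!\sqrt\chi\;\sum_{\ell\in\mathcal L}(n-\ell).$$

**Theorem 1.** *Sharp Storage Capacity.* Fix $\epsilon\in(0,1)$. With probability $1-o(1)$, the initialization has the following properties for independent inputs $x_1,\dots,x_s$.

**(a)** Let $s\le(1-\epsilon)s^*$. Let the labels be produced by any rule, possibly randomized, in which $\omega_t$ depends on $W$ and $x_1,\dots,x_t$. With probability at least $1-1/k$, some $\theta\in\mathcal U_{\mathcal L}$ fits all of them. In particular $\mathbb E\mathcal D\ge(1-1/k)2^s$.

**(b)** For such $s$, with probability $1-o(1)$, every one of the $2^s$ labellings is fitted with at most $s/\log k$ errors.

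**(c)** For every $s$, $\mathbb E\mathcal D\le2^{s^*+o(s^*+s)}$. In particular, for $s\ge(1+\epsilon)s^*$, uniformly random labels can be fitted with probability at most $2^{-\Omega(s)}$.

Thus $\log_2\mathcal D=(1+o(1))\min(s,s^*)$ in probability whenever $s=O(s^*)$.

The theorem concerns weights selected after the data are seen. For (c) we must exclude rare weights in the ball that stretch trajectories faster and so store more. For (a) we must control the surviving weights after they have shrunk to an exponentially small part of the ball.

### 2.2 Trajectories of All Nearby Networks

Write $J_{j,l}=\partial z_j/\partial z_l$, and write $\partial_y$ for the derivative in an input direction $y$. Let $T_0=\lceil K_0\log k\rceil$ for a large constant $K_0=K_0(\sigma)$, and let $r=\lceil k^{1/40}\rceil$.

**Definition:** Two networks with activations $z_j,z'_j$ on input $x$ are *together* at $x$ if $\|z_j-z'_j\|^2\le k^{7/10}$ for all $j\le n-2T_0$. They are *apart* at $x$ if $|z_j\cdot z'_j|\le k^{7/10}$ for all $j\ge n-T_0$.

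**Theorem 2.** *Uniform Mean Field Behavior.* With probability $1-o(1)$ over $W$, the following hold for all networks in $\mathcal U$ at once, with uniform error terms. Here $x,y$ are independent inputs.

**(a)** For each network, with probability at least $1-k^{-9}$, for all $l\le j$,
$$\|\partial_yz_j\|=(1+o(1))\chi^{j/2}\|\partial_yz_0\|,\qquad \|J_{j,l}\|\le k\,\chi^{(1/2+o(1))(j-l)} .$$

**(b)** Any two networks are together or apart at $x$ with probability at least $1-k^{-9}$.

**(c)** The law of $F_\theta(x)$ converges to $\mathcal N(0,q/\sigma^2)$.

**(d)** For any $r$ networks, the following has probability at least $1-k^{-6}$: if they are pairwise apart at $x$, then each sign is taken by at least $(\frac12-o(1))r$ of their outputs.

The proofs are in the Appendix, and we outline them here. A union bound over networks fails, because the ball contains $\exp(\Theta(k^2n^2))$ essentially different ones. We take a union bound over short line segments instead. Every network maps a short input arc to a nearly straight segment at a given layer. Over the next $O(\log k)$ layers, all networks in the ball act on this segment as $W$ does. Up to the precision needed there are only $e^{O(k\log k)}$ segments.

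Call a segment good if $W$ stretches it at the mean field rate into many nearly orthogonal pieces. Bad segments have very small Gaussian measure, and one fresh layer sends nearly orthogonal pieces to nearly independent positions. So almost all pieces of *every* good segment are good again, and we can use induction on depth. This adapts the method of standard pairs from hyperbolic dynamics (Dolgopyat, 2004).

For Theorem 1(c), parts (a) and (c) show that only the first $(n-\ell)\log_2\sqrt\chi$ or so bits of a weight affect most labels. For Theorem 1(a), a rank computation shows that these bits have essentially independent effects, so very few pairs of networks stay together. Parts (b) and (d) then show that a new example splits any large set of networks nearly in half.

## 3 Consequences for Expressivity

### 3.1 The Value of a Layer

Training layer $\ell$ alone gives capacity $(1+o(1))k^2(n-\ell)\log_2\sqrt\chi$, whatever the number of layers below it. This is the dependence on remaining depth that Raghu et al. observed. When $\chi>4$, the first layer alone stores more labels than the entire network has weights.

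By Theorem 1(a) and the Sauer–Shelah lemma, $\mathcal U$ has VC dimension at least $(\frac18-o(1))k^2n^2\log_2\chi$. So the order weights times depth needs no designed weights. It is present in a tiny ball around a typical initialization, and it is witnessed by random inputs.

### 3.2 Trajectory Length after Training

Apply Theorem 2(a) along the circle $x\cos\alpha+y\sin\alpha$. For every $\theta\in\mathcal U$ and most such circles, the trajectory at layer $j$ is at least $(1-o(1))\chi^{j/2}$ times as long as at layer $0$. No training procedure that stays in the ball can remove the exponential growth.

## 4 Discussion

Trajectory growth determines storage capacity, including the leading constant. The result is about existence. We give no algorithm for finding the interpolating weights, which are specified to exponentially fine precision.

Several questions are left open. The lower bound on capacity holds for any larger set of weights, but the upper bound is proved only for radius $k^{-A}$. We use a smooth activation and zero biases, so the hard tanh networks of Raghu et al. are not covered. We also do not know whether the errors in Theorem 1(b) can be removed, which would show that random samples are shattered up to $s^*$.

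## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.
- H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375, 2023.
- D. Dolgopyat. Limit theorems for partially hyperbolic systems. Trans. AMS, 2004.
- E. Gardner. The space of interactions in neural network models. J. Phys. A, 1988.
- Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
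- B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
- S. Janson. *Gaussian Hilbert Spaces.* Cambridge, 1997.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- P. Mattila, M. Vuorinen. Linear approximation property, Minkowski dimension, and quasiconformal spheres. J. London Math. Soc., 1990.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.
- R. Özkan, C. Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014, 2026.
- S. Piantadosi. One parameter is always enough. AIP Advances, 2018.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. ICML, 2017.
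- S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- M. Talagrand. Intersecting random half cubes. Random Structures and Algorithms, 1999.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
- X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

# Appendix

We prove Theorem 2 first and then deduce Theorem 1.

## A Proofs for Section 2.2

### A.1 Notation and Preliminary Results

Constants $c,C$ depend only on $\sigma$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le k^{o(1)}Y$. This absorbs powers of $n$ and $\log k$. Put
$$\bar q=q/\sigma^2,\qquad p=\mathbb E\phi'(\sqrt q\xi),\qquad\kappa=\sigma^2p^2,\qquad\psi(h)=\phi(h)-ph,$$
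$$b=\lceil k^{9/10}\rceil,\qquad R=kr^2,\qquad M\text{ a prime in }[k^{10},2k^{10}].$$
The Euclidean and operator norms are written $\|\cdot\|$. Gram matrices use the *normalized* inner product $\langle u,u'\rangle=u\cdot u'/(k\bar q)$, whose norm is $|u|$. The entrywise product is $\odot$, and $D_j=\operatorname{diag}\phi'(h_j)$. A subscript $+$ denotes the next layer.

A *Gaussian layer* is a matrix $V$ with $k$ rows and independent $\mathcal N(0,\sigma^2/k)$ entries. Independent inputs can be regarded as the images of orthonormal vectors under an extra Gaussian layer. With probability $1-o(1)$, all weight matrices in $\mathcal U$ have norm at most $3\sigma$. We use this in deterministic estimates.

We use four standard facts.

**(F1)** If a set of Gaussian layers has probability at least a positive constant, then outside probability $Ce^{-cku^2}$ we can write $V=V^\circ+\Delta$, with $V^\circ$ in the set and $\|\Delta\|_F\le u$. This is Gaussian isoperimetry (Ledoux and Talagrand, 1991).

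**(F2)** For independent positive semidefinite matrices $X_\mu$ of size $k^{O(1)}$ (Tropp, 2016),
$$\Big(\mathbb E\big\|\textstyle\sum X_\mu\big\|\Big)^{1/2}\le\big\|\sum\mathbb EX_\mu\big\|^{1/2}+C\big(\log k\cdot\mathbb E\max\|X_\mu\|\big)^{1/2}.$$

**(F3)** Let $X,X'$ be jointly Gaussian vectors with largest canonical correlation $\varrho$. If $f$ has no Hermite components of degree below $e$, then $|\mathbb Ef(X)g(X')|\le\varrho^e\|f\|_2\|g\|_2$. Components of different degrees are uncorrelated (Janson, 1997).

**(F4)** For fixed $D,X$, we have $\mathbb E\|DVX\|\le\sigma k^{-1/2}(\|D\|_F\|X\|+\|D\|\|X\|_F)$ (Gordon, 1985).

The variance map $\mathsf V(u)=\mathbb E\phi(\sqrt{qu}\,\xi)^2/\bar q$ fixes $1$. Since $0<h\phi'(h)/\phi(h)<1$ for $h\ne0$, there is $\vartheta<1$ with $0<\mathsf V'<\vartheta$ near $1$.

The correlation map is $\mathsf C(c)=\mathbb E\phi(h)\phi(h')/\bar q$, where $h,h'$ have variance $q$ and correlation $c$. It is an odd power series whose coefficients are nonnegative and sum to $1$, with $\mathsf C'(0)=\kappa$ and $\mathsf C'(1)=\chi$. As $\phi$ is nonlinear, $\kappa<1<\chi$.

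**Lemma 1.** *Perturbed Correlation Map.* There is a constant $K$ with the following property. Suppose $c_j\in[-1,1]$ and $|c_{j+1}-\mathsf C(c_j)|\le\eta$, where $1/k\le\eta=o(1)$. If $|c_0|\le1-K\eta$, then $|c_j|$ enters $[0,K\eta]$ within $K\log k$ steps and never leaves.

*Proof.* We have $|\mathsf C(c)|\le|c|-(1-\kappa)|c|(1-|c|)$. Take $K\ge8/(1-\kappa)$. While $K\eta/2\le|c|\le1-K\eta$, each step lowers $|c|$ by at least $\frac12(1-\kappa)|c|(1-|c|)$. So $1-|c|$ first grows geometrically, and then $|c|$ decays geometrically. A step from below $K\eta/2$ ends below $K\eta$. ∎

A *frame* is a pair $(z,v)$ consisting of a position and a tangent vector. A layer $V$ maps it to
$$\big(\phi(Vz),\ \chi^{-1/2}\phi'(Vz)\odot Vv\big).$$
Its *defect* is the larger of $\big||z|^2-1\big|$ and $|\langle z,v\rangle|/|v|$. We use two precisions: *fine*, $\varepsilon=k^{-1/2}\log k$, and *coarse*, $\varepsilon=k^{-1/25}$. Choose $C_0$ with $\vartheta(C_0+1)+1\le C_0$. A frame is *admissible* if its defect is at most $C_0\varepsilon$ and $|v|\in[\frac12,2]$.

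**Lemma 2.** *Propagation of Frames.* Let $(z,v)$ be admissible, and let $\tau_1\ne\tau_2$ lie in $[0,1/k]$. Pass the frames $(z+\tau_1v,v)$ and $(z+\tau_2v,v)$ through at most $n+1$ independent Gaussian layers. Outside probability $Cn^2e^{-c\varepsilon^2k}$:

(a) All later defects are at most $C_0\varepsilon$, and each layer multiplies $|v|$ by $1+O(\varepsilon)$.

(b) After $2\log_\chi(1/|\tau_1-\tau_2|)+O(\log k)$ layers, the four inner products between the two frames are $O(\varepsilon)$, and they remain so.

(c) Along each trajectory, $\|J_{j,l}\|\le C(j-l+1)\chi^{(j-l)/2}$ for all $l\le j$.

*Proof.* Given the preceding layer, each inner product is an average of $k$ independent subexponential variables. Bernstein's inequality puts it within $\varepsilon$ of its mean. In particular $\big||z_+|^2-1\big|\le\vartheta\big||z|^2-1\big|+\varepsilon$.

Write two positions as $z,z'=w\pm\tau e$, with $|e|=1$ and $\tau\le k^{-1/100}$. Put $\varrho=\langle w,e\rangle=(|z|^2-|z'|^2)/(4\tau)$, and suppose $|\varrho|\le(C_0+1)\varepsilon$. For corresponding coordinates $h,g$ of $Vw,Ve$, the quotient
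$$\frac{\phi(h+\tau g)-\phi(h-\tau g)}{2\tau}=\phi'(h)g+O(\tau^2|g|^3)$$
is bounded by $|g|$. Hence $\tau_+^2=\chi\tau^2(1+O(\varepsilon+\tau^2))$. Likewise $|z_+|^2-|z'_+|^2$ is within $\varepsilon\tau$ of $\mathsf V(|z|^2)-\mathsf V(|z'|^2)$, which gives $|\varrho_+|\le\vartheta|\varrho|+\varepsilon$. The same computation at $\tau=0$ applies to tangent vectors and proves (a).

For (b), $\tau$ passes $k^{-1/100}$ within $2\log_\chi(1/|\tau_1-\tau_2|)$ layers. At that point the cosine $c$ of the two positions is positive and $1-c\gg\varepsilon$. It obeys $c_+=\mathsf C(c)+O(\varepsilon)$, so Lemma 1 brings it to $O(\varepsilon)$. From then on, Gaussian integration by parts gives
$$\langle z_+,v'_+\rangle=\kappa\chi^{-1/2}\langle z,v'\rangle+O(\varepsilon),$$
$$\langle v_+,v'_+\rangle=\kappa\chi^{-1}\langle v,v'\rangle+O\big(\varepsilon+|\langle z,v'\rangle|+|\langle z',v\rangle|\big).$$
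Both recursions contract.

For (c), let $X=\chi^{-(j-l)/2}J_{j,l}$ and $\hat z=z_j/\|z_j\|$. Put $\alpha=\|X\|$, $\beta=\|\hat z^TX\|$ and $\gamma=\|X\|_F/\sqrt k$. Given $h=Vz_j$, the next layer has the law of $h\hat z^T/\|z_j\|+\tilde V(I-\hat z\hat z^T)$, with $\tilde V$ a fresh Gaussian layer. With $D=D_{j+1}$ we have
$$\sigma\|D\|_F/\sqrt k=\sqrt\chi+O(\varepsilon),\qquad \hat z_+^TDh/\|z_j\|=\mathsf V'(1)+O(\varepsilon).$$
Now (F4), the second moment of the Frobenius norm, and Gaussian concentration give
$$\alpha_+\le(1+C\varepsilon)\alpha+C\beta+C\gamma,\quad\beta_+\le\vartheta\beta+C\gamma+C\varepsilon\alpha,\quad\gamma_+\le(1+C\varepsilon)\gamma+C\beta/\sqrt k .$$
All three quantities start at $1$, and $n\varepsilon=o(1)$. By induction $\gamma\le2$, $\beta=O(1)$ and $\alpha=O(j-l+1)$. ∎

For a family of frames, let $\Gamma$ be the largest norm of the Gram matrix of the $2b$ vectors in any $b$ of them.

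**Lemma 3.** *Spreading.* Fix at most $M$ frames with defects $o(1)$ and $|v|\in[\frac13,3]$, such that all inner products between different frames are $o(1)$. Outside probability $e^{-ck^{0.92}}$, a Gaussian layer gives $\Gamma_+\le\kappa'\Gamma+C$, where $\kappa'<1$ is a constant. The same holds for positions alone.

*Proof.* Fix $b$ frames, whose Gram matrix $G$ has $2\times2$ blocks $G_{tt'}$. At each neuron, a new frame is an odd function of a Gaussian pair $(h,g)$. Its linear Hermite part is $(ph,\,p\chi^{-1/2}g)$, up to $o(1)$ in the coefficients. This part contributes at most $(\kappa+o(1))\|G\|$ to $\|\mathbb EG_+\|$. By (F3), the remaining part contributes at most
$$C+C\max_t\sum_{t'\ne t}\|G_{tt'}\|^3\le C+o(1)\|G\|,$$
because $\sum_{t'}\|G_{tt'}\|_F^2\le\|G\|\operatorname{tr}G_{tt}$.

Each neuron adds a positive semidefinite matrix to $G_+$, and the largest of these has expected norm $\lesssim b/k$. By (F2) and Markov's inequality, with probability at least a positive constant, $\|G_+\|\le\frac{1+\kappa}2\|G\|+C$ and all entries of the vectors $Vv$ are at most $\log k$ in size.

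Apply (F1) to this set with $u=k^{-1/25}$. Let $Y$ be the matrix whose columns are the $2b$ vectors. Adding $\Delta$ changes $Y_+$ by at most $C\log k\,\|\Delta Y\|_F=o(\|Y\|)$ in Frobenius norm. Finally, there are only $M^b=e^{\tilde O(k^{0.9})}$ choices of $b$ frames. ∎

Call a family *spread* if $\Gamma\le C_1$, where $C_1$ is a large constant. While the hypotheses of Lemma 3 persist, a family becomes spread within $O(\log k)$ layers and stays spread. In a spread family, any $R'\ge b$ members have Gram norm at most $2C_1R'/b$.

**Lemma 4.** *Shadowing.*

(a) Suppose a trajectory through layers $i,\dots,i'$ has $\|J_{j,l}\|\le k\lambda^{j-l}$, where $1\le\lambda=O(1)$. Perturb $z_i$ by at most $u\lambda^{i-i'}$ within $[-1,1]^k$, and perturb each $\theta_l$ by at most $u\lambda^{l-i'}$, where $u\le k^{-4}$. Then each $z_j$ moves by at most $k^2u\lambda^{j-i'}$.

(b) Suppose all products of consecutive matrices among $X_1,\dots,X_n$ have norm at most $L$, where $L\ge1$. If each factor changes by at most $\eta\le1/(2nL)$, then each product changes by at most $2nL^2\eta$.

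*Proof.* (a) The displacements satisfy $e_j=J_{j,i}e_i+\sum_lJ_{j,l}f_l$, where $\|f_l\|\le C\|e_{l-1}\|^2+\sqrt k\,u\lambda^{l-i'}$. The bound at earlier layers gives $\|f_l\|\le2\sqrt k\,u\lambda^{l-i'}$. Summing gives the bound at layer $j$.

(b) Telescope the difference of the products, and use induction to bound the perturbed products by $2L$. ∎

The next lemma has a failure probability small enough for a union bound over segments.

**Lemma 5.** *One Fresh Layer.* Fix pairs of vectors $(w_t,w'_t)$ for $t\le M$, any $b$ of which have Gram norm $O(1)$. Fix sets $\mathcal B(t)\subset\mathbb R^{2k}$. Suppose $(Vw_t,Vw'_t)$ lies within $k^{1/10}$ of $\mathcal B(t)$ with probability at most $1/k$. Then, outside probability $e^{-ck\log^2k}$, fewer than $b$ of these images lie within distance $2$ of their sets.

*Proof.* Fix $b$ indices. With probability at least $1/2$, all their images are farther than $k^{1/10}$ from their sets. Apply (F1) with $u=\log k$. The squared displacements caused by $\Delta$ sum to $O(k\log^2k)$. So one image moves by only $\tilde O(k^{1/20})$ and remains farther than $2$ from its set. Take a union bound over the $M^b$ choices of indices. ∎

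### A.2 Proof of Theorem 2(a) and (b)

We use the coarse precision. Choose $K_0$ so that $T_0$ exceeds the sum of the $O(\log k)$ waiting times in Lemmas 1–3, and so that $\kappa^{T_0/2}\le k^{-2}$. Set
$$\delta=k^{-60}\chi^{-T_0},\qquad T=\lceil2\log_\chi(1/\delta)\rceil+2T_0=\Theta(\log k),$$
and choose $A_0$ with $k^{-A_0}\le\delta^2$.

**Good segments.** Let $i\le n-T$. The *row* of a point $(h,g)\in\mathbb R^{2k}$ at layer $i$ consists of the $M$ frames
$$z_i(t)=\phi(h+t\delta g),\qquad v_i(t)=\chi^{-1/2}\phi'(h+t\delta g)\odot g,\qquad t=1,\dots,M,$$
and their images under $W_{i+1},\dots,W_{i+T}$. Call $(h,g)$ *good* if its norm is at most $k$ and its row satisfies the following.

- All defects are at most $C_0\varepsilon$, and $\big||v_j(t)|-|v_i(t)|\big|\le CT\varepsilon$.
- Every trajectory obeys the bound of Lemma 2(c).
- The row is spread at layers $i+T-T_0,\dots,i+T$.

Let $\mathcal B_i$ be the set of points that are not good. It depends only on layers above $i$. For $i>n-T$ put $\mathcal B_i=\emptyset$.

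Take an admissible frame $(z,v)$ and an independent Gaussian layer $V$. By Lemmas 2 and 3, $(Vz,Vv)\in\mathcal B_i$ with probability at most $e^{-ck^{0.92}}$ over $V$ and $W$. The law of $(Vz,Vv)$ depends only on a $2\times2$ Gram matrix. Changing that matrix by $k^{-10}$ changes the density by a factor $1+o(1)$ on the ball of radius $k$.

Apply Markov's inequality over a net of these Gram matrices. With probability $1-o(1)$ over $W$, we get $\mathbb P_V((Vz,Vv)\in\mathcal B_i)\le e^{-k^{0.9}}$ for all $i$ and all admissible frames. Gaussian isoperimetry then gives
$$\mathbb P_V\big(\operatorname{dist}((Vz,Vv),\mathcal B_i)\le k^{1/10}\big)\le e^{-k^{0.8}}.\tag{1}$$

Fix a $\delta^2$-net of the ball of radius $k$ in $\mathbb R^{2k}$. It has $e^{O(k\log k)}$ points. Put $j=i+T$ and condition on all layers except $W_j$. This fixes $\mathcal B_j$ and the rows up to layer $j-1$. Lemma 5 and a union bound give two properties, with probability $1-o(1)$ for all $i$.

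**(P1)** Suppose the row of a net point is spread and admissible at layer $j-1$. Then, with fewer than $b$ exceptions, $(W_jz_{j-1}(t),W_jv_{j-1}(t))$ is farther than $2$ from $\mathcal B_j$.

**(P2)** Suppose the rows of two net points, possibly equal, are spread at layer $j-1$. Then, with fewer than $b$ exceptions, $\langle z_j(t),z'_j(t)\rangle$ is within $k^{-1/3}$ of its mean over $W_j$.

For (P1), the hypothesis of Lemma 5 is (1). For (P2), it follows from Hoeffding's inequality, because the inner product is $O(k^{-1/2})$-Lipschitz in the preactivations.

**Regular inputs.** Fix any $\theta\in\mathcal U$. For a pair $(x,y)$, put $g_j=\chi^{-j/2}\partial_yh_j$ and $v_j=\chi^{-(j+1)/2}\partial_yz_j$. Let $C_2$ be a large constant. Call $(x,y)$ *regular at $i$* if $\|x\|^2+\|y\|^2\le4qk$ and:

- **(R1)** $\operatorname{dist}((h_i,g_i),\mathcal B_i)\ge1$.
- **(R2)** $\big||v_j|-1\big|\le C_2(T+i)\varepsilon$ for $j\le i$.
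- **(R3)** $\|J_{j,l}\|\le C_2(T+i)\chi^{(j-l)/2}$ whenever $0\le l\le j$ both lie in one of the blocks $[i-T,i],\ [i-2T,i-T],\dots$

Multiplying (R3) over blocks and using $\log n=o(T)$ gives
$$\|J_{j,l}\|\le(Cn)^{2+(j-l)/T}\chi^{(j-l)/2}\le k\chi^{(1/2+o(1))(j-l)}\qquad(l\le j\le i).\tag{2}$$

**Claim.** With probability $1-o(1)$ over $W$, for all $\theta\in\mathcal U$ and $i\le n$, the pair $(x,y)$ fails to be regular at $i$ with probability at most $k^{-10}+nb/M$.

First let $i<T$. For $\theta=W$, Lemma 2 at fine precision and (1) give regularity with room to spare, outside probability $k^{-\omega(1)}$. They also give $|z_j|^2=1+\tilde O(k^{-1/2})$ for $j\le T$. By Markov's inequality, for most $W$ these statements fail on a set of pairs of measure at most $k^{-10}$. Lemma 4 transfers them to every $\theta\in\mathcal U$, with errors at most $k^{-10}$.

Now let $(x,y)$ be regular at $i\le n-T$. The rotations
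$$(x_\alpha,y_\alpha)=(x\cos\alpha+y\sin\alpha,\ -x\sin\alpha+y\cos\alpha)$$
preserve the law of $(x,y)$. The *children* of $(x,y)$ are its rotations by $\alpha_t=t\delta\chi^{-i/2}$, for $t\le M$. These angles do not depend on $\theta$.

Let $z_j(\alpha)$ be the trajectory of $x_\alpha$, and let dots denote derivatives in $\alpha$. We show by induction on $j\le i$ that
$$\|\ddot z_j(\alpha)\|\le k^3\chi^j\qquad\text{for }|\alpha|\le k^{-4}\chi^{-i/2}.\tag{3}$$
Directly, $\|\ddot z_0\|\le Ck$. At earlier layers $l$, (3) and (R2) give $\|\dot z_l(\alpha)\|\le C\sqrt k\chi^{l/2}$. Therefore $\ddot z_l=D_l(0)\theta_l\ddot z_{l-1}+f_l$, where
$$\|f_l\|\le C\|\dot z_{l-1}\|^2+C\|z_{l-1}(\alpha)-z_{l-1}(0)\|\,\|\ddot z_{l-1}\|\le Ck\chi^l .$$
By (2), $\|\ddot z_j\|\le\sum_{l\le j}k\chi^{0.6(j-l)}\cdot Ck\chi^l\le Ck^2\chi^j$. This proves (3).

By (3), the $t$-th child has preactivation $h_i+t\delta g_i+O(k^3M^2\delta^2)$ and direction $g_i+O(k^3M\delta)$ at layer $i$. By (R1), the net point nearest to $(h_i,g_i)$ is good. Apply Lemma 4(a) to the trajectories in its row, with $\lambda=\sqrt\chi$ and
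$$u=Ck^3M^2\delta^2\chi^{T/2}=O(k^{-37}).$$
Then apply Lemma 4(b) to the factors $\chi^{-1/2}D_jW_j$. We obtain:

**(P3)** On layers $i,\dots,i+T$, the children under $\theta$ agree with the row of a good net point under $W$. Positions, tangents and normalized Jacobians all differ by at most $k^{-10}$.

On layers up to $i$, the children agree with the parent to the same accuracy in the quantities of (R2) and (R3), by (3) and Lemma 4(b). Thus all children satisfy (R2) and (R3) at $i+T$. The row has $|v|=1+o(1)$, so it is admissible. By (P1), all but $b$ children also satisfy (R1) at $i+T$.

Since rotations preserve measure,
$$\mathbb P(\text{not regular at }i+T)\le\mathbb P(\text{not regular at }i)+b/M .$$
This proves the Claim. Part (a) follows from (R2) and (2) at $i=n$.

**Two networks.** Let $T\le j\le n$, and let $(x,y)$ be regular at $j-T$ for both networks. Apply (P3) to each, then apply (P2), and average over the children. Outside a set of inputs of measure $\tilde O(b/M)\le k^{-9}$, the norms and the inner product of $z_j,z'_j$ follow their mean field recursions with error $O(k^{-1/3})$, for all $j\ge T$. Below layer $T$ the two trajectories agree to within $2k^{-10}$.

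Since $\mathsf V$ contracts near $1$, on these inputs we have, for all $j$,
$$|z_j|^2,\ |z'_j|^2=1+O(k^{-1/3}),\qquad c_{j+1}=\mathsf C(c_j)+O(k^{-1/3}),\tag{4}$$
where $c_j$ is the cosine of $z_j,z'_j$. Take $C$ large. If $1-c_j\le Ck^{-1/3}$ for all $j\le n-2T_0$, the networks are together. Otherwise, at the first layer where this fails, we still have $c_j\ge1/2$. Lemma 1 then shows that the networks are apart. This proves (b). ∎

### A.3 Proof of Theorem 2(c) and (d)

An output sign is only one bit, so the union bound over segments requires control of more than $k$ outputs at once. Their hidden vectors are necessarily linearly dependent. We handle this by separating the linear and nonlinear parts of each layer, as in Gaussian equivalence arguments (see Cui et al., 2023).

Call $R$ vectors *diffuse* if their Gram matrix satisfies
$$|G_{tt}-1|\le k^{-1/4},\qquad\sum_{t'\ne t}|G_{tt'}|^3\le1\quad\text{for all }t,\qquad\|G\|\le k^{1/5}.$$

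**Lemma 6.** *Readout.* Fix a deterministic collection of $e^{O(kr\log k)}$ tuples, each consisting of $R$ positions at layer $n-T$. With probability $1-o(1)$, every tuple whose images under $W$ are diffuse at layers $n-T_0,\dots,n-1$ has outputs whose empirical law is within $o(1)$ of $\mathcal N(0,\bar q)$ in Kolmogorov distance.

*Proof.* First fix diffuse vectors $z(t)$, complex numbers $\gamma_t$ of modulus one, and a vector $w$ with $\|w\|_\infty\le k^{-1/2}\log^2k$. Put $N_t=w\cdot\psi(Vz(t))$. We claim that, outside probability $e^{-ckr\log^2k}$,
$$\Big|\frac1R\sum_t\gamma_t\Big(e^{\mathrm iN_t}-e^{-\bar q(1-\kappa)\|w\|^2/2}\Big)\Big|\lesssim r^{-1/2}.\tag{5}$$

Each $N_t$ is a sum of independent centered terms whose third absolute moments total $\tilde O(k^{-1/2})$. So the characteristic function of $(N_t,N_{t'})$ at a fixed point is Gaussian up to that error. The variances are $\bar q(1-\kappa)\|w\|^2+\tilde O(k^{-1/4})$. The covariances are $\lesssim|G_{tt'}|$, and the average of $|G_{tt'}|$ is $O(R^{-1/3})$. By Chebyshev's inequality, the left side of (5) is $\lesssim k^{-1/6}$ with probability at least $3/4$.

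Next consider the gradients of the $N_t$ with respect to $V$. Their matrix of Euclidean inner products is
$$H=k\bar q\sum_\mu w_\mu^2\,Q_\mu GQ_\mu,\qquad Q_\mu=\operatorname{diag}\big(\psi'((Vz(t))_\mu)\big)_{t\le R}.$$
The function $\psi'$ is even, and its mean at each $t$ is $O(k^{-1/4})$. Separating this mean and applying (F3) gives
$$\|\mathbb EQ_\mu GQ_\mu\|\le Ck^{-1/2}\|G\|+C\max_t\sum_{t'}|G_{tt'}|^3\le C .$$
Each summand of $H$ has norm $\lesssim k^{1/5}$. By (F2), $\|H\|\lesssim k$ with probability at least $3/4$.

Apply (F1) to the intersection of these two events, with $u^2=r\log^2k$. The first-order change in $N_t$ has mean square over $t$ at most $\|H\|u^2/R\lesssim1/r$. The Taylor remainder has average at most
$$\frac{C\|w\|_\infty}{R}\sum_t\|\Delta z(t)\|^2\lesssim k^{-1/2}\,\frac{rk\|G\|}R\le k^{-3/10}.$$
This proves (5).

Apply (5) at each of the last $T_0$ layers $j$, conditioning on the layers below. Use $\gamma_t=\exp(\mathrm i\,w'\cdot z_{j-1}(t))$. Take a union bound over the tuples, and over $w,w'$ in a $k^{-10}$-net of the cube $\|w\|_\infty\le k^{-1/2}\log^2k$. By continuity, (5) then holds for all $w,w'$ in this cube. In particular, they may depend on $W$.

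Define $a_n=a$ and $a_{j-1}=pW_j^Ta_j$, so that
$$a_j\cdot z_j=a_{j-1}\cdot z_{j-1}+a_j\cdot\psi(W_jz_{j-1}).$$
Given $a_j$, the vector $a_{j-1}$ is Gaussian. So with probability $1-o(1)$, for all $j$,
$$\|a_j\|^2=(1+o(1))\kappa^{n-j},\qquad \|a_j\|_\infty\le k^{-1/2}\log k .$$
For $|\tau|\le\log k$, iterate (5) with $w=\tau a_j$ and $w'=\tau a_{j-1}$. The starting term $a_{n-T_0}\cdot z_{n-T_0}$ is $O(1/k)$. The variances $\bar q(1-\kappa)\|a_j\|^2$ sum to $\bar q+o(1)$. Hence the empirical characteristic function converges to $e^{-\bar q\tau^2/2}$, uniformly over tuples. Lévy's continuity theorem finishes the proof. ∎

We use two kinds of tuples, taken from the rows of net points at layer $n-T$.

- **Type I:** one row, at the $R$ terms of an arithmetic progression modulo $M$.
- **Type II:** $r$ rows, at an arbitrary common set of $kr$ indices.

There are $e^{O(kr\log k)}$ of these.

Given at most $r$ good rows, say that indices $t\ne t'$ *conflict* if, at some layer $j\ge n-T_0$, a position with index $t$ and a position with index $t'$ have inner product larger than $k^{-2/5}$ in size. In a spread row, any $b$ indices satisfy $\sum\langle z(t),w\rangle^2\le C_1|w|^2$. Since $bk^{-4/5}\to\infty$, each index conflicts with at most $r^2(T_0+1)b<k$ others.

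Suppose a tuple has no conflicts and has norms as in (4). In Type II, suppose also that positions with the same index have inner products $O(k^{-3/10})$. Then the tuple is diffuse, because
$$\sum_{t'\ne t}|G_{tt'}|^3\le Rk^{-6/5}+O(rk^{-9/10})=o(1),\qquad\|G\|\le2C_1R/b\le k^{1/5}.$$

**Part (c).** Choose $(x,y)$ at random. Independently, choose a progression with uniform start and step, so that its terms are uniform and pairwise independent. With probability $1-o(1)$, the pair is regular at $n-T$, the terms are distinct and have no conflicts, and all the selected children satisfy (4). By (P3) and Lemma 6, the outputs of these children have a nearly Gaussian empirical law. The average of that empirical law is the law of $F_\theta(x)$.

**Part (d).** Let $\epsilon_k\to0$ more slowly than both $1/\log k$ and the error in Lemma 6. Fix $r$ networks and a sign. Let $E$ be the set of inputs at which the networks are pairwise apart, have norms as in (4), and take this sign fewer than $(\frac12-\epsilon_k)r$ times.

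Suppose $(x,y)$ is regular at $n-T$ for all $r$ networks, and at least $k^3$ of its children lie in $E$. Greedily select $kr$ of these children without conflicts. By (P3) they give a diffuse Type II tuple whose outputs contradict Lemma 6. Averaging over children therefore gives
$$\mathbb P(E)\le rk^{-9}+k^3/M .$$
Add the two signs and the exceptions to (4). The total is below $k^{-6}$. ∎

## B Proofs for Section 2.1

### B.1 Proof of Theorem 1(c)

Let $\lambda=\chi^{1/2+o(1)}$ be the rate in Theorem 2(a). Partition $\mathcal U_{\mathcal L}$ into cells by rounding each weight of layer $\ell$ to a grid of mesh $k^{-10}\lambda^{\ell-n}$. There are at most $2^{(1+o(1))s^*}$ cells. Choose a network $\theta$ in each nonempty cell.

If $x$ satisfies the Jacobian bound of Theorem 2(a) for $\theta$, then by Lemma 4(a) every network in the cell has output within $k^{-7}$ of $F_\theta(x)$. By Theorem 2(c), $|F_\theta(x)|>k^{-7}$ with probability $1-o(1)$. So the label of $x$ is constant on the cell with probability $1-o(1)$, uniformly over *all* cells.

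A cell with $U$ undetermined labels contributes at most $2^U$ dichotomies. The inputs are independent, so $\mathbb E2^U\le(1+o(1))^s$. Summing over the cells proves (c). ∎

### B.2 Few Networks Stay Together

Put $m=n-2T_0$. For the lower bound we may freeze all layers $\ell\ge m$, since this changes $s^*$ by $o(s^*)$. Let $\mathcal L$ now denote the remaining trainable layers, and let $N=k^2|\mathcal L|$. Then $Nd=O(s^*)$ and $N\log k=o(s^*)$.

Draw an auxiliary sample of $M$ independent inputs, indexed by $t$. Put $B_\ell=\chi^{-(m-\ell)/2}J_{m,\ell}$. For a set $I$ of $R$ indices, define the linear map
$$\mathbf J_I:\ (\Delta_\ell)_{\ell\in\mathcal L}\ \longmapsto\ R^{-1/2}\Big(\sum_\ell B_\ell(t)D_\ell(t)\Delta_\ell z_{\ell-1}(t)\Big)_{t\in I}.$$
This is the derivative of layer $m$ in the rescaled weights $\bar\theta_\ell=\chi^{(m-\ell)/2}\theta_\ell$.

**Lemma 7.** *Nearly Full Rank.* For a Gaussian network, the following holds with probability $1-o(1)$. The sample is spread at every layer, its trajectories obey Lemma 2(c), and for every $I$, all but $o(N)$ of the $N$ singular values of $\mathbf J_I$ are at least $k^{-1/100}$.

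*Proof.* We use the fine precision, for which polynomially many union bounds are harmless. Lemmas 1–3 give the first two assertions. They also show that all Gram entries are within $\tilde O(k^{-1/2})$ of the identity.

Put $\tilde z_j=\psi(h_j)/(\bar q(1-\kappa))$. For $h\sim\mathcal N(0,q)$, this function of $h$ is orthogonal to $h$ and has inner product $1$ with $\phi(h)$. By Bernstein's inequality, $\langle\tilde z_j(t),\tilde z_j(t')\rangle\lesssim k^{-1/2}$ for $t\ne t'$.

Define $\tilde{\mathbf J}$ like $\mathbf J_I$, with $D_\ell-p$ in place of $D_\ell$ and $\tilde z$ in place of $z$. The $(\ell,\ell')$ block of $\mathbf M=\tilde{\mathbf J}^T\mathbf J_I$ is
$$\frac1R\sum_{t\in I}S_t\otimes\tilde z_{\ell-1}(t)z_{\ell'-1}(t)^T,\qquad S_t=\big((D_\ell-p)B_\ell^TB_{\ell'}D_{\ell'}\big)(t).$$
Here $\|S_t\|\lesssim1$, so $\|S_t\|_F^2\lesssim k$. Expanding the square shows that each block has squared Frobenius norm $\lesssim k^3/R+k^2\lesssim k^2$. We show that $\mathbf M$ is nearly triangular.

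**Step 1: the second tensor factor.** For $i\le j$, let $Y_t=\tilde z_j(t)z_i(t)^T-1_{i=j}\mathrm{Id}$. We claim that for all $I$ and all $\gamma\in[-1,1]^I$,
$$\Big\|\sum_{t\in I}\gamma_tY_t\Big\|_F\lesssim k\sqrt R.\tag{6}$$
By convexity it suffices to treat sign vectors. Fix $I$ and $\gamma$, and condition on the layers below $j$. For $t\ne t'$ and a neuron $\mu$ of layer $j$, (F3) gives
$$\mathbb E\tilde z_\mu(t)\tilde z_\mu(t')\lesssim k^{-3/2},\qquad\mathbb Ez_\mu(t)z_\mu(t')\lesssim k^{-1/2},$$
$$\mathbb E\big(\tilde z_\mu(t)z_\mu(t)-1\big)\big(\tilde z_\mu(t')z_\mu(t')-1\big)\lesssim k^{-1}.$$
Summing over matrix entries gives $\mathbb E\operatorname{tr}Y_t^TY_{t'}\lesssim1$, both for $i<j$ and for $i=j$. Also $\mathbb E\|Y_t\|_F^2\lesssim k^2$. So with probability at least $1/2$, (6) and the entrywise Gram bounds all hold.

Apply (F1) with $u=r\log k$. The failure probability is $e^{-cR\log^2k}$, which permits a union bound over $I$ and $\gamma$. Let $Z_j,\tilde Z_j$ be the matrices with columns $z_j(t),\tilde z_j(t)$ for $t\in I$. Spreadness gives
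$$\|Z_{j-1}\|\le Ck^{1/20}\sqrt R .\tag{7}$$
Hence $\Delta$ changes $Z_j$ and $\tilde Z_j$ by $\tilde O(rk^{1/20}\sqrt R)$ in Frobenius norm. Before and after the change, the entrywise Gram bounds give $\|Z_i\|,\|\tilde Z_j\|\lesssim k^{1/4}\sqrt R$. So the left side of (6) changes by $\tilde O(rk^{3/10}R)=o(k\sqrt R)$. This proves (6).

Now let $\Xi$ be a matrix of independent standard Gaussians. By (6) and homogeneity,
$$\Big\|\frac1R\sum_tS_t\otimes Y_t\Big\|_F^2=\mathbb E_\Xi\Big\|\frac1R\sum_t\operatorname{tr}(\Xi^TS_t)Y_t\Big\|_F^2\lesssim\frac{k^3}R=\frac{k^2}{r^2}.\tag{8}$$

**Step 2: the diagonal blocks.** Let $\ell=\ell'$ and $c_\phi=\operatorname{Var}\phi'(\sqrt q\xi)>0$. We claim that for $t\ne t'$,
$$\operatorname{tr}S_t=c_\phi k+\tilde O(\sqrt k),\qquad\operatorname{tr}S_t^TS_{t'}=c_\phi^2k+\tilde O(\sqrt k).\tag{9}$$
Write $P=B_\ell^TB_\ell$ and $D=D_\ell$ at index $t$, and use primes at $t'$. Lemma 2(a), applied to coordinate directions, gives $P_{\mu\mu}=1+\tilde O(k^{-1/2})$. With Hoeffding's inequality this proves the first formula.

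The second trace equals
$$\sum_{\mu,\nu}\alpha_\mu\beta_\nu P_{\mu\nu}P'_{\mu\nu},\qquad\alpha_\mu=(D_{\mu\mu}-p)(D'_{\mu\mu}-p),\quad\beta_\nu=D_{\nu\nu}D'_{\nu\nu}.$$
By Hoeffding's inequality and (F3), the terms with $\mu=\nu$ contribute $c_\phi^2k+\tilde O(\sqrt k)$, and $\sum_\mu\alpha_\mu\lesssim\sqrt k$.

For the other terms, write $P=V^TQV$ and $P'=V^TQ'V$, where $V$ is layer $\ell+1$ and $\|Q\|,\|Q'\|\lesssim1$. The matrices $Q,Q'$ depend on $V$ only through its restriction to the span of $z_\ell(t),z_\ell(t')$. Resample that restriction, keeping $Q,Q'$ fixed. This changes $P$ and $P'$ by matrices of rank at most $4$ and norm $\lesssim1$. So it changes the sum by $\tilde O(\sqrt k)$.

The new $V$ is independent of $Q,Q',\alpha,\beta$. The variables $P_{\mu\nu}P'_{\mu\nu}$ with $\mu\ne\nu$ have the common mean $\sigma^4\operatorname{tr}(QQ')/k^2\lesssim1/k$, and second moment $\lesssim k^{-2}$. Those with disjoint indices are independent. Their weighted sum therefore has mean $\lesssim\sqrt k$ and variance $\lesssim k$. It is a Gaussian polynomial of degree four. By hypercontractivity (Janson, 1997), it is within $\log^4k$ standard deviations of its mean outside probability $e^{-c\log^2k}$. This proves (9).

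Expanding the square and using (9) gives, for every $I$,
$$\Big\|\frac1R\sum_{t\in I}S_t-c_\phi\mathrm{Id}\Big\|_F^2\lesssim\sqrt k.\tag{10}$$

**Step 3: singular values.** By (8) and (10), $\mathbf M=\mathbf T+\mathbf E$, where $\mathbf T$ is block triangular with diagonal blocks $c_\phi\mathrm{Id}$, and
$$\|\mathbf T\|_F^2\lesssim N,\qquad\|\mathbf E\|_F^2\lesssim Nk^{-1/20}.$$
We have $\det\mathbf T=c_\phi^N$. The singular values of $\mathbf T$ above $1$ have product at most $(1+\|\mathbf T\|_F^2/N)^{N/2}=k^{o(N)}$. Hence only $o(N)$ of them are below $2k^{-1/200}$.

Only $o(N)$ singular values of $\mathbf E$ exceed $k^{-1/200}$. Since $\|\tilde{\mathbf J}\|_F^2\lesssim N$, only $o(N)$ singular values of $\tilde{\mathbf J}$ exceed $k^{1/200}$. Weyl's inequalities for sums and products finish the proof. ∎

Divide the space of trainable weights into cubes of side $k^{-A-1}$. Let $\pi_0$ be the Gaussian measure conditioned on the cube that contains $W$, with the frozen layers held fixed. It is supported in $\mathcal U_{\mathcal L}$. With probability $1-o(1)$ all entries of $W$ lie in $[-1,1]$, and then the density of $\pi_0$ is at most $k^{O(N)}$.

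**Lemma 8.** *Large Sets of Networks Separate.* With probability $1-o(1)$ over $W$, there is a set $\Theta$ with $\pi_0(\Theta)\ge1/2$ and the following property. Let $\pi$ be any probability measure on $\Theta$ with
$$\pi\le2^{(1-\epsilon/2)s^*}\pi_0.\tag{11}$$
Then two independent draws from $\pi$ are together at a random input with probability at most $k^{-5}$.

*Proof.* Averaged over $W$, a draw from $\pi_0$ is a Gaussian network. Let $\Theta$ be the set of networks in the cube that satisfy Lemma 7. For most $W$ and most auxiliary samples, $\pi_0(\Theta)\ge1/2$.

Suppose a fixed pair of networks is together on a set of measure at least $k^{-6}$. By Chernoff's bound, it is together at $R$ or more auxiliary inputs, outside probability $e^{-k^4/10}$. By Markov's inequality, we can fix an auxiliary sample for which $\pi_0(\Theta)\ge1/2$ and the pairs violating this implication have $\pi_0^{\otimes2}$-measure at most $e^{-k^3}$.

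Fix $\theta^*\in\Theta$. We show that
$$\pi_0\{\theta\in\Theta:\ \theta,\theta^*\text{ are together at }R\text{ or more auxiliary inputs}\}\le2^{-(1-o(1))s^*}.\tag{12}$$

Classify each such $\theta$ by a set $I$ of $R$ of these inputs, and by the differences $h_j(t)-h^*_j(t)$ for $t\in I$ and $j\le m$, rounded to the nearest multiple of $\eta=k^{-1/10}$. After division by $\eta$, the rounded differences form an integer array with squared norm $\lesssim Rk^{7/10}\eta^{-2}=O(k^{1.95})$. So there are $e^{o(k^2)}$ classes.

Let $\theta,\theta'$ lie in one class. Their preactivations on $I$ differ by at most $\eta$ in each coordinate. By the mean value theorem,
$$z'_j-z_j=\hat D_j\big(\theta'_j(z'_{j-1}-z_{j-1})+(\theta'_j-\theta_j)z_{j-1}\big),\qquad\|\hat D_j-D_j\|\le C\eta .$$
Put $\Delta=\bar\theta'-\bar\theta$ and solve this recursion. By Lemma 4(b) and (7), the vector $R^{-1/2}(z'_m(t)-z_m(t))_{t\in I}$ differs from $\mathbf J_I\Delta$ by $\tilde O(\eta k^{1/20})\|\Delta\|_F$, where $\mathbf J_I$ is evaluated at $\theta$. That vector has norm at most $2\sqrt k$.

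By Lemma 7, $\Delta$ therefore lies within distance $k+k^{-1/30}\|\Delta\|_F$ of a subspace of dimension $o(N)$. The subspace depends only on $\theta$ and $I$.

We now use the covering argument for sets that are nearly flat at all scales (Mattila and Vuorinen, 1990). Work in the coordinates $\bar\theta$, and let $u\ge k^2$. The members of the class within distance $u$ of a member $\theta$ lie within $u/10$ of an affine subspace of dimension $o(N)$. So they are covered by $8^{o(N)}$ balls of radius $u/2$ centered at members.

The class has diameter $e^{O(d)}$. After $O(d)$ halvings it is covered by $e^{o(Nd)}$ balls of radius $k^2$. Each of these has $\pi_0$-measure at most
$$k^{O(N)}\prod_{\ell\in\mathcal L}\chi^{-k^2(m-\ell)/2}=2^{-(1-o(1))s^*}.$$
Summing over balls and classes proves (12).

Finally, by (11) and (12), the probability in the lemma is at most
$$k^{-6}+2^{2s^*}e^{-k^3}+2^{-(\epsilon/2-o(1))s^*}\le k^{-5},$$
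since $s^*=k^{2+o(1)}$. ∎

### B.3 Proof of Theorem 1(a) and (b)

Say that $x$ *splits* $\pi$ if each sign of $F_\theta(x)$ has $\pi$-probability at least $\frac12-2\epsilon_k$, with $\epsilon_k$ as in Section A.3. Let $\pi$ be a measure on $\Theta$ satisfying (11), and draw $r$ independent networks from it.

If $x$ does not split $\pi$, then with probability at least $1/2$, some sign occurs among their outputs fewer than $(\frac12-\epsilon_k)r$ times. On the other hand, by Lemma 8 and Theorem 2(b), the networks are pairwise apart at a random $x$ outside probability $r^2(k^{-5}+k^{-9})$. Theorem 2(d) therefore gives
$$\mathbb P(x\text{ does not split }\pi)\le2\big(r^2(k^{-5}+k^{-9})+k^{-6}\big)\le k^{-4}.\tag{13}$$

**Part (a).** We add one constraint at a time, as in analyses of the binary perceptron (Talagrand, 1999). Let $\pi^{(t)}$ be $\pi_0$ conditioned on $\Theta$ and on fitting the first $t$ labels. If each input so far has split the preceding measure, then
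$$\pi^{(t)}\le2\big(\tfrac12-2\epsilon_k\big)^{-t}\pi_0 .$$
This implies (11) for $t\le(1-\epsilon)s^*$. The next input is independent of $\pi^{(t)}$, so (13) applies. Hence all $s$ inputs split their measures, outside probability $sk^{-4}\le1/k$. On that event a set of networks of positive measure fits every label. Taking uniformly random labels gives the bound on $\mathbb E\mathcal D$.

**Part (b).** Fix a subset of the sample and labels on it, and condition $\pi_0$ on $\Theta$ and on fitting them. The other inputs are independent of the resulting measure. If it satisfies (11), then by (13), more than $s/\log k$ of them fail to split it with probability at most
$$2^sk^{-4s/\log k}=2^se^{-4s}.$$
There are $3^s$ labelled subsets, and $6e^{-4}<1$. So for $s\ge\log k$, with probability $1-o(1)$, this happens for none of them. For $s<\log k$, the direct union bound $3^ssk^{-4}=o(1)$ gives the same conclusion.

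Now take any labelling. Repeatedly choose a remaining input that splits the current measure, and condition on its label. As in (a), condition (11) is maintained. When no such input is left, at most $s/\log k$ examples remain, and the networks that survive fit all the others. ∎
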